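\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\tr{{\rm tr}\,}
\def\id{{\rm id}}
\def\cA{{\cal A}} \def\cD{{\cal D}} \def\cE{{\cal E}} \def\cM{{\cal M}}
\def\cP{{\cal P}} \def\cR{{\cal R}} \def\cS{{\cal S}} \def\cT{{\cal T}}
\def\cW{{\cal W}}
\def\om{^{\otimes m}}

\title{Optimal Bounds on Many Copies of Quantum States\\
under Unital and Mixed Unitary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a closed set $\cT$ of $n\times n$ density matrices containing no multiple of a singular projection. For every unital channel $\Lambda$ on $m$ copies of the system, we construct a mixed unitary channel that brings $\rho\om$ as close to $\sigma\om$ as $\Lambda$ does, simultaneously for all $\rho\in\cT$ and all states $\sigma$, up to an error $O(m^{-\kappa})$ in trace or Bures distance, where $\kappa>0$. Thus the two classes of channels have asymptotically the same optimal conversion error on every family of inputs from $\cT$. Our channel is a single unitary placed between two random permutations of the copies. We also show that the asymptotic quantum Birkhoff conjecture, which is false as originally stated, holds in the diamond norm after a random permutation of the copies, for every unital channel that strictly increases the entropy of all states other than $I/n$. For $n\ge4$, neither the hypothesis on $\cT$ nor the hypothesis on the channel can be omitted.
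\end{abstract}

\section{Introduction}

Many questions in quantum information ask how near a state can be brought to a target by the operations at one's disposal. Write $\cM_n$ for the $n\times n$ complex matrices, $n\ge2$, and $\cD_n$ for the density matrices. In this paper $D(\sigma,\rho)$ is either the trace distance or the Bures distance,
\begin{equation}
\tfrac12\|\sigma-\rho\|_1\qquad\hbox{or}\qquad
\big(2-2\|\sqrt\sigma\sqrt\rho\|_1\big)^{1/2}.
\end{equation}
Both are metrics that do not increase under channels, and the second is at most $\|\sigma-\rho\|_1^{1/2}$. A channel is unital if it fixes the identity, and mixed unitary if it is a convex combination of unitary conjugations.

Li, Pelejo and Wang \cite{LPW} found the optimal bounds on $D(\sigma,\Phi(\rho))$, and on many other functions, for one pair of states. Their answers for unital and for mixed unitary channels are the same, because of the following theorem of Uhlmann; see \cite{AU,LP}.

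\begin{lemma}\label{uhl}
For $\rho,\sigma\in\cD_n$, some unital channel sends $\rho$ to $\sigma$ if and only if some mixed unitary channel does. This happens exactly when the eigenvalue vector $\lambda(\rho)$ majorizes $\lambda(\sigma)$.
\end{lemma}

They end by proposing to replace the input by a set of states. We study the version in which one channel must serve the whole set, and several copies of the input are supplied.

\begin{problem}\label{prob}
Let $\cR$ be a nonempty set of pairs $(\sigma,\rho)$ of states, and let $\cS$ be a set of channels on $\cM_n\om$. Put
\begin{equation}
e_m(\cR,\cS)=\inf_{\Lambda\in\cS}\ \sup_{(\sigma,\rho)\in\cR}D\big(\sigma\om,\Lambda(\rho\om)\big).
\end{equation}
Do the unital channels and the mixed unitary channels still give the same optimal bound?
\end{problem}

For $m=1$ and $n\ge3$ they do not, since there are unital channels that are not mixed unitary \cite{LS}. The asymptotic quantum Birkhoff conjecture \cite{SVW} predicted that, for unital $\Phi$, the power $\Phi\om$ approaches the mixed unitary channels in the diamond norm. Haagerup and Musat \cite{HM} disproved it; see also \cite{YDX}. Positive results have been obtained by adding strong noise \cite{W}, by iterating the channel \cite{KLPR}, or by supplying pure ancillas \cite{Ro,FBB}. The closest to ours is that of Faist, Berta and Brand\~ao \cite{FBB}. For unital $\Phi$, it gives an approximate implementation of $\Phi\om$ from a maximally mixed bath and $o(m)$ pure qubits.

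We show that Problem \ref{prob} has an asymptotically positive answer, with no ancilla, as long as the inputs stay away from the normalized singular projections. The family $\cR$ may be infinite and may depend on $m$, and the unital channel need not be a tensor power. This is stated in Section 2, together with an example showing that some restriction on the inputs is needed. Section 3 gives the permuted form of the asymptotic Birkhoff property, in which the channel is restricted and the inputs are arbitrary. The proofs occupy Sections 4--6, and Section 7 lists open questions.

The proofs treat two regions separately. Near $I/n$, the permutation invariant observables almost commute, so a unital channel can be treated as a doubly stochastic matrix. Asymptotic commutativity of this kind is familiar from \cite{Ku,Og}, and we use it through the results of \cite{Gl,FK}. Away from $I/n$, the channel can be replaced by a map sending the identity to a small operator. A Gaussian combination of the Kraus operators of such a map is nearly an isometry, an idea that goes back to \cite{HT}.

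Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the Schatten norm, and $\|\cdot\|_\diamond$ the diamond norm. On any matrix algebra, $\tau$ is the normalized trace and $\|X\|_\tau=\tau(X^\dagger X)^{1/2}$. The adjoint of a map $\Phi$ is $\Phi^*$. With $P_\pi$ permuting the $m$ tensor factors, set
\begin{equation}
\cP(X)=\frac1{m!}\sum_\pi P_\pi XP_\pi^\dagger,\qquad
[Z](X)=\cP\big(Z\cP(X)Z^\dagger\big)\qquad(X,Z\in\cM_n\om).
\end{equation}
If $U$ is unitary, then $[U]$ is a mixed unitary channel.

\section{Sets of quantum states}

Call a state {\it flat} if it is a multiple of a projection. Our main result is the following.

\begin{theorem}\label{main}
Let $\cT\subset\cD_n$ be a closed set containing no singular flat state. There are $\kappa=\kappa(n)>0$ and $C=C(n,\cT)$ with the following property. For every $m$ and every unital channel $\Lambda$ on $\cM_n\om$, there is a unitary $U\in\cM_n\om$ such that
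\begin{equation}
D\big(\sigma\om,[U](\rho\om)\big)\le D\big(\sigma\om,\Lambda(\rho\om)\big)+Cm^{-\kappa}
\end{equation}
for all $\rho\in\cT$ and all $\sigma\in\cD_n$.
\end{theorem}

Every compact set of invertible states satisfies the hypothesis. The proof is in Section 5. Taking a supremum over $\cR$, or taking $\Lambda=\Phi\om$ and $\sigma=\Phi(\rho)$, gives the two parts of the next statement.

\begin{corollary}\label{cor}
Let $\cT$, $C$ and $\kappa$ be as in Theorem {\rm\ref{main}}.
\begin{itemize}
\item[{\rm (a)}] For every $m$ and every nonempty $\cR\subset\cD_n\times\cT$,
\[
0\le e_m(\cR,\hbox{\rm mixed unitary})-e_m(\cR,\hbox{\rm unital})\le Cm^{-\kappa}.
\]
\item[{\rm (b)}] For every unital channel $\Phi$ on $\cM_n$ there are unitaries $U_m$ with
\[
\sup_{\rho\in\cT}D\big(\Phi(\rho)\om,[U_m](\rho\om)\big)\le Cm^{-\kappa}.
\]
\end{itemize}
\end{corollary}

To see why flat states are excluded, consider the unital channel $\Phi_0(X)=((\tr X)I-X^t)/2$ on $\cM_3$. By \cite[Example 3.1 and Section 6]{HM}, it is at positive distance from the factorizable channels. These include all convex combinations of maps
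\begin{equation}\label{noisy}
X\mapsto{\rm tr}_2\,V(X\otimes I_\ell/\ell)V^\dagger,\qquad V\hbox{ unitary},\ \ell\ge1.
\end{equation}

\begin{example}\label{ex}
Let $\rho_0\in\cD_n$ be flat, and suppose its kernel contains a subspace $\mathbf C^3$. Let $\Phi$ act as $\Phi_0$ on this subspace, as the identity on its orthogonal complement, and as zero on the off-diagonal blocks. There is $\epsilon_0>0$ such that, for every $m$ and every mixed unitary channel $\Psi$, some state $\rho$ satisfies
\[
\|\rho-\rho_0\|_1\le2/m\qquad\hbox{and}\qquad\|\Psi(\rho\om)-\Phi(\rho)\om\|_1>\epsilon_0 .
\]
Hence the conclusion of Theorem {\rm\ref{main}} fails on every neighborhood of $\rho_0$.
\end{example}

{\it Proof.} Suppose the error is at most $\epsilon\in(0,1]$ for all such $\rho$. For $X\in\cD_3$, let $\iota(X)=\cP(X\otimes\rho_0^{\otimes(m-1)})$. The tensors with one factor in $\mathbf C^3$ and the others in the range of $\rho_0$ span a space $L\cong\mathbf C^3\otimes\mathbf C^\ell$, on which $\iota(X)=X\otimes I_\ell/\ell$. Also $\Phi\om\iota=\iota\Phi_0$.

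Take $t=\sqrt\epsilon$ and $\rho=(1-t/m)\rho_0+(t/m)X$. The binomial expansion gives
$\rho\om=a\rho_0\om+b\,\iota(X)+Y$, where $0\le a\le1$, $b\ge t/e$ and $\|Y\|_1\le t^2/2$. Therefore
\[
\|\Psi\iota(X)-\iota\Phi_0(X)\|_1\le e(2\epsilon+t^2)/t=3e\sqrt\epsilon .
\]
This bound persists when each unitary in $\Psi$ is replaced by its compression $Z$ to $L$. Write $Z=(V_++V_-)/2$ with $V_\pm$ unitary on $L$. The average of the conjugations by $V_\pm$ is the conjugation by $Z$ plus a completely positive map. On $\iota(X)$, the added terms have total trace at most $3e\sqrt\epsilon$. Tracing out $\mathbf C^\ell$, we obtain a convex combination of maps (\ref{noisy}) within $6e\sqrt\epsilon$ of $\Phi_0$ on every state. So $\epsilon$ is bounded below. \qed

\section{Tensor powers of a channel}

For a unital channel $\Phi$ on $\cM_n$, let
\begin{equation}
c(\Phi)=\max\{\|\Phi(X)\|_2:\ \tr X=0,\ \|X\|_2=1\}.
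\end{equation}
Then $c(\Phi)=c(\Phi^*)\le1$. By Lemma \ref{uhl} and strict Schur-convexity, $c(\Phi)<1$ exactly when $\Phi$ strictly increases the entropy of every state other than $I/n$. Such channels form a dense open subset of the unital channels. For them we can allow all inputs, including inputs entangled with a reference system.

\begin{theorem}\label{birk}
Let $0<c<1$. There are $\kappa,C>0$, depending only on $n$ and $c$, such that for every unital channel $\Phi$ on $\cM_n$ with $c(\Phi)\le c$ and every $m$, some unitary $U$ satisfies
\begin{equation}
\big\|[U]-\cP\circ\Phi\om\big\|_\diamond\le Cm^{-\kappa}.
\end{equation}
\end{theorem}

The proof is in Section 6. In particular, if a state $\omega$ and an observable $Y$ are permutation invariant, then
\[
\big|\tr(YU\omega U^\dagger)-\tr(Y\Phi\om(\omega))\big|\le Cm^{-\kappa}\|Y\|.
\]
So, in the limit, permutation invariant preparations and measurements cannot tell one use of $\Phi\om$ from one use of a unitary channel.

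For instance, $c(\Phi_0)=1/2$. Thus $\cP\circ\Phi_0\om$ approaches the mixed unitary channels, although by \cite{HM} the power $\Phi_0\om$ stays a fixed distance from them. Example \ref{ex} shows that for $n\ge4$ the condition $c(\Phi)<1$ cannot be omitted.

\section{Auxiliary results}

It suffices to prove both theorems for large $m$. The letter $C$ denotes constants with the dependence allowed in the theorem at hand. A quantity is {\it negligible} if it is $O(m^{-s})$ for every $s$, uniformly in the channels and states involved. Put
\[
q=n^2-1,\qquad N=(m+n)^{n^2},\qquad\gamma=3^{-q}/2 .
\]
Let $\xi_1,\dots,\xi_q$ be a $\tau$-orthonormal basis of the traceless Hermitian matrices. For traceless $\xi\in\cM_n$, set $J(\xi)=m^{-1/2}\sum_{x=1}^m\xi^{(x)}$, where $\xi^{(x)}$ acts on the $x$th factor.

Schur--Weyl duality gives $(\mathbf C^n)\om=\bigoplus_\mu V_\mu\otimes S_\mu$, where $\mu$ runs over the partitions of $m$ with at most $n$ parts and $V_\mu$ is an irreducible $U(n)$-module. The map $\cP$ is the orthogonal projection onto the algebra $\cA=\bigoplus_\mu{\rm End}(V_\mu)\otimes I$, and $\dim\cA\le N$. Let $\Pi_\mu$ be the projection onto the $\mu$th summand, and let $f_\mu=\dim S_\mu$. Define
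\[
r(\mu)=\sqrt{mn}\,\big\|\mu/m-(1/n,\dots,1/n)\big\|_2,\qquad r(\rho)=\sqrt{mn}\,\|\rho-I/n\|_2 .
\]

We use three standard facts. First, the weights of $V_\mu$ lie in the convex hull of the permutations of $\mu$. Hence, for traceless Hermitian $\xi$,
\begin{equation}\label{wt}
\|J(\xi)\Pi_\mu\|\le r(\mu)\|\xi\|_\tau .
\end{equation}
For a unit highest weight vector $v$, the functional $\xi\mapsto v^\dagger J(\xi)v$ has norm exactly $r(\mu)$. Second, the dimension formula gives $f_\mu\ge N^{-1}e^{mH(\mu/m)}$, where $H$ is the Shannon entropy. Third, $\tr(\Pi_\mu\rho\om)\le Ne^{-mS(\mu/m\|\lambda(\rho))}$, where $S$ is the relative entropy \cite{KW,CM}. Bounding relative entropy above by the $\chi^2$-divergence and below by Pinsker's inequality, we get
\begin{equation}\label{sw}
f_\mu\ge N^{-1}n^me^{-r(\mu)^2},\qquad
\tr(\Pi_\mu\rho\om)\le Ne^{-(r(\mu)-r(\rho))^2/(2n)}.
\end{equation}

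Let $u_s$ run over the operators $E_{ij}\otimes I_{S_\mu}$, with $E_{ij}$ the matrix units of ${\rm End}(V_\mu)$, and let $f_s$ be the corresponding $f_\mu$. Then $\|u_s\|=\|u_s/f_s\|_1=1$ and $\cP(X)=\sum_s\tr(u_s^\dagger X)u_s/f_s$. Consequently, for a linear map $\Xi=\cP\Xi\cP$ and a matrix $B$,
\begin{equation}\label{coef}
\|\Xi\|_\diamond\le\sum_{s,s'}\big|\tr\big(u_{s'}\Xi(u_s/f_s)\big)\big|,\qquad
\|\cP(B)\|\le\sum_s|\tr(Bu_s/f_s)|.
\end{equation}
Both sums have polynomially many terms.

If $\omega$ is a state of the $m$ copies and a reference system, with marginal $\omega_1$ on the copies, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{pert}
\big\|(([Z]-[Z'])\otimes\id)(\omega)\big\|_1\le(\|Z\|+\|Z'\|)\big\{\tr\omega_1\cP\big((Z-Z')^\dagger(Z-Z')\big)\big\}^{1/2}.
\end{equation}
If $Z=U|Z|$ is a contraction and $U$ is unitary, then $(I-|Z|)^2\le I-Z^\dagger Z$. Hence
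\begin{equation}\label{polar}
\big\|(([U]-[Z])\otimes\id)(\omega)\big\|_1\le2\big\{1-\tr[Z](\omega_1)\big\}^{1/2}.
\end{equation}
It will therefore be enough to construct contractions.

A {\it dephasing} is a map that deletes the off-diagonal entries in some orthonormal basis. In the next lemma, operators in $\cA$ are restricted to $V_\mu$.

\begin{lemma}\label{deph}
Let $R\ge1$ and $r(\mu)\le R$. There is a convex combination $\cE_\mu$ of at most $N^2+1$ dephasings of $V_\mu$, commuting with the action of $U(n)$, such that for every traceless $\chi\in\cM_n$, with $L=nR\|\chi\|_\tau$,
\begin{equation}\label{dephest}
\|(\id-\cE_\mu)J(\chi)\|_\tau\le Cm^{-\gamma}L,\qquad
\|(\id-\cE_\mu)e^{J(\chi)}\|_\tau\le Cm^{-\gamma}Le^L .
\end{equation}
\end{lemma}

{\it Proof.} Since $[J(\xi),J(\xi')]=m^{-1/2}J([\xi,\xi'])$, the Hermitian contractions $B_a=J(\xi_a)/R$ have commutators of norm at most $2\sqrt{n/m}$. They are therefore close to commuting Hermitian contractions in $\|\cdot\|_\tau$ \cite{Gl,FK}. We recall the argument.

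Suppose all commutators have $\|\cdot\|_\tau\le\epsilon\le1$. Cut the real line into intervals of length $\epsilon^{1/3}$ with a uniformly random offset. Let $E'$ be the pinching by the corresponding spectral projections of $B_1$. Two eigenvalues $x,y$ are separated with probability at most $|x-y|\epsilon^{-1/3}$, so
\[
\mathbb E\|B_a-E'B_a\|_\tau^2\le\epsilon^{-1/3}\|B_a\|_\tau\|[B_1,B_a]\|_\tau\le\epsilon^{2/3}.
\]
Fix an offset for which the sum over $a$ is at most $q\epsilon^{2/3}$. Replace $B_a$ by $E'B_a$ for $a\ne1$, and round the eigenvalues of $B_1$ to one value in $[-1,1]$ on each interval. Now $B_1$ commutes with the others. Each matrix has moved by $O(\epsilon^{1/3})$, so the new commutators are $O(\epsilon^{1/3})$. Repeat with $B_2,B_3,\dots$; each step preserves the commutation relations already obtained. We end with commuting Hermitian contractions $\tilde B_a$ within $Cm^{-\gamma}$ of the original matrices.

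Let $E$ be the dephasing in a common eigenbasis. For $\chi=\sum\chi_a\xi_a$, put $\tilde J=R\sum\chi_a\tilde B_a$. Then $J(\chi)$ and $\tilde J$ have norm at most $L$, and $\|J(\chi)-\tilde J\|_\tau\le Cm^{-\gamma}L$. By Duhamel's formula, their exponentials differ by at most $Cm^{-\gamma}Le^L$. As $E$ is the orthogonal projection onto the diagonal matrices, (\ref{dephest}) holds for $E$ and all $\chi$. It then holds for every $U(n)$-conjugate of $E$, and for their Haar average $\cE_\mu$. Carath\'eodory's theorem bounds the number of terms. \qed

These estimates can be turned into operator norm estimates. Suppose Hermitian operators $Y_i$ on $V_\mu$ are transformed among themselves by real orthogonal matrices under $U(n)$. Then $\sum Y_i^2$ is scalar by Schur's lemma, and so
\begin{equation}\label{schur}
\|Y_i\|^2\le\sum_j\|Y_j\|_\tau^2 .
\end{equation}

Given $R$, put $Q=\sum_{r(\mu)\le R}\Pi_\mu$. Let $\cE$ be the map that applies $\cP$, then applies $\cE_\mu\otimes\id$ to the blocks with $r(\mu)\le R$, and deletes the other blocks. It is self-adjoint and completely positive, and $\cE(I)=Q$. The next lemma joins the two regions described in the introduction.

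\begin{lemma}\label{real}
Let $1\le R\le m^{1/4}$. Let $w_\mu\in[0,1]$ vanish for $r(\mu)>R$, and set $\cW(X)=\sum_\mu w_\mu\Pi_\mu\cP(X)$. Let $\Lambda$ be a unital channel. Let $\Lambda_1=\cP\Lambda_1\cP$ be completely positive and trace non-increasing. Suppose that $\Lambda_1(I)\le\delta I$ with $\delta\le1$, and that $\|\Lambda_1(\omega)\|$ is negligible uniformly over all states $\omega$. Then there is a contraction $Z$ with
\[
\big\|[Z]-\cE\Lambda\cE\cW-\Lambda_1(\cP-\cW)\big\|_\diamond\le C\sqrt\delta+\hbox{\rm negligible}.
\]
\end{lemma}

{\it Proof.} By (\ref{sw}), $1/f_\mu$ is negligible for $r(\mu)\le R$. Choose subspaces $S_\mu^0\subset S_\mu$ of dimension $\lfloor w_\mu f_\mu\rfloor$. Let $\Pi$ be the projection onto the orthogonal complement of $\bigoplus V_\mu\otimes S^0_\mu$. Then $[\Pi]$ differs negligibly from $\cP-\cW$ in the diamond norm.

\medskip
{\bf Step 1.} We realize the first map by a partial isometry. Write $\cE_\mu=\sum_jp_{\mu j}E_{\mu j}$ as in Lemma \ref{deph}. For $x=(\mu,j,i)$, let $v_x$ be the $i$th basis vector of the dephasing $E_{\mu j}$. Put $e_x=v_xv_x^\dagger\otimes I_{S_\mu}$ and $(p_x,f_x,w_x)=(p_{\mu j},f_\mu,w_\mu)$. There are polynomially many indices $x$, and $\sum p_xe_x=Q$. We have
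\begin{equation}\label{class}
\cE\Lambda\cE\cW(X)=\sum_{x,y}t_{yx}\,\frac{\tr(e_xX)}{f_x}\,\frac{e_y}{f_y},\qquad t_{yx}=w_xp_xp_y\tr(e_y\Lambda(e_x)).
\end{equation}
Since $\Lambda$ is trace preserving and unital, $\sum_yt_{yx}\le w_xp_xf_x$ and $\sum_xt_{yx}\le p_yf_y$.

For each $\mu$, choose mutually orthogonal subspaces $S'_{\mu j}\subset S_\mu^0$ of dimensions $\lfloor w_\mu p_{\mu j}f_\mu\rfloor$, and mutually orthogonal subspaces $S''_{\mu j}\subset S_\mu$ of dimensions $\lfloor p_{\mu j}f_\mu\rfloor$. The spaces $L'_x=v_x\otimes S'_{\mu j}$ are mutually orthogonal, and so are the spaces $L''_x=v_x\otimes S''_{\mu j}$. By the two inequalities above, we can choose orthonormal families $(a_l)$ and $(b_l)$ consisting, for each $(x,y)$, of $\lfloor t_{yx}\rfloor$ pairs with $a_l\in L'_x$ and $b_l\in L''_y$.

Let $Z_0=\sum_lz_lb_la_l^\dagger$, with independent uniform phases $z_l$. This is a partial isometry, and $Z_0\Pi=0$. Since $\cP(a_la_l^\dagger)=e_x/f_x$ and $\cP(b_lb_l^\dagger)=e_y/f_y$, the mean of $[Z_0]$ is (\ref{class}) with $\lfloor t_{yx}\rfloor$ in place of $t_{yx}$. Each term changes by at most $1/f_x$ in the diamond norm. For $\|X\|_1\le1$ and $\|Y\|\le1$ in $\cA$, the variance of $\tr(YZ_0XZ_0^\dagger)$ is
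\[
\sum_{l\ne l'}|a_l^\dagger Xa_{l'}|^2\,|b_{l'}^\dagger Yb_l|^2\le\|QX\|_2^2\le\max_{r(\mu)\le R}1/f_\mu .
\]
By (\ref{coef}), we can fix the phases so that $[Z_0]$ differs negligibly from $\cE\Lambda\cE\cW$.

\medskip
{\bf Step 2.} We realize the second map by a Gaussian matrix. Let $K_i$ be Kraus operators of $X\mapsto\Lambda_1(\Pi X\Pi)$. Then
\[
K_i=K_i\Pi,\qquad\sum K_i^\dagger K_i\le I,\qquad\sum K_iK_i^\dagger\le\delta I .
\]
Let $v^2$ be the operator norm of the Choi matrix of this map, so that $\sum_i|\tr(K_i^\dagger B)|^2\le v^2\|B\|_2^2$ for all $B$. This Choi matrix is a compression of that of $\Lambda_1$, which is $\sum_s\bar u_s\otimes\Lambda_1(u_s/f_s)$. Each $u_s/f_s$ is a combination of four states with coefficients of modulus at most one. Hence $v$ is negligible.

Let $G=\sum g_iK_i$, with independent standard complex Gaussian $g_i$. The norm bound of \cite[Section 2]{BBH} states that a centered Gaussian $d\times d$ matrix $G$, whose entries have a covariance matrix of norm $v^2$, satisfies
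\[
\mathbb E\|G\|\le s_1+s_2+Cv^{1/2}\max(s_1,s_2)^{1/2}(\log d)^{3/4},
\]
where $s_1^2=\|\mathbb EG^\dagger G\|$ and $s_2^2=\|\mathbb EGG^\dagger\|$. Here $\log d=m\log n$, so $\mathbb E\|G\|\le1+\sqrt\delta+{}$negligible. The Gaussian Poincar\'e inequality bounds the variance of $\|G\|$ by $v^2$. For any $X$ and $Y$,
\[
{\rm Var}\,\tr(YGXG^\dagger)=\sum_{i,j}|\tr(K_j^\dagger YK_iX)|^2\le v^2\min\big(\|Y\|^2\|X\|_2^2,\ \|Y\|_2^2\|X\|^2\big).
\]
The cross terms $\tr(YGXZ_0^\dagger)$ and $\tr(YZ_0XG^\dagger)$ have mean zero and variance at most $v^2\|Y\|^2\|X\|_2^2$. Finally, $\mathbb E[G]=\Lambda_1[\Pi]$. By Chebyshev's inequality and (\ref{coef}), there is an outcome for which, up to negligible errors,
\begin{equation}\label{good}
\|G\|\le1+\sqrt\delta,\qquad[G+Z_0]=[Z_0]+\Lambda_1[\Pi],\qquad\|\cP(Z_0^\dagger GG^\dagger Z_0)\|\le\delta .
\end{equation}

{\bf Step 3.} Put $\hat G=G/\max(1,\|G\|)$, $B=(I-\hat G\hat G^\dagger)^{1/2}$ and $Z=\hat G+BZ_0$. Since $\hat GZ_0^\dagger=0$,
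\[
ZZ^\dagger=\hat G\hat G^\dagger+BZ_0Z_0^\dagger B\le I .
\]
Moreover, $Z-(G+Z_0)=(\hat G-G)-(I-B)Z_0$, and $(I-B)^2\le GG^\dagger$. By (\ref{pert}) and (\ref{good}), $\|[Z]-[G+Z_0]\|_\diamond\le8\sqrt\delta+{}$negligible. This proves the lemma. \qed

\section{Proof of Theorem \ref{main}}

Put $\beta=\gamma/4$, so that $\beta<1/8$. The next lemma says that one can add a large amount of entropy to an unknown tensor power while changing the state very little.

\begin{lemma}\label{dil}
Let $\cT$ be as in Theorem {\rm\ref{main}}. There is a completely positive, trace non-increasing map $\Theta$ on $\cM_n\om$ such that $\|\Theta(I)\|$ is negligible and
\[
\|\Theta(\rho\om)-\rho\om\|_1\le Cm^{-\beta/2}\qquad\hbox{for all }\rho\in\cT':=\{\rho\in\cT:r(\rho)\ge m^\beta\}.
\]
\end{lemma}

{\it Proof.} There is $c_0>0$ such that each $\rho\in\cT$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, has an index $i$ with
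\begin{equation}\label{gap}
\lambda_i\ge c_0,\qquad\lambda_1-\lambda_i\ge c_0\|\rho-I/n\|.
\end{equation}
Indeed, if $\lambda_n\ge1/(2n)$, take $i=n$. On the compact part of $\cT$ where $\lambda_n\le1/(2n)$, there is no flat state, so the continuous function $\max_i\lambda_i(\lambda_1-\lambda_i)$ is bounded away from zero. Put $\eta=m^{(\beta-1)/2}$.

\medskip
{\bf Step 1.} Fix $\hat\rho\in\cT'$. We construct a map $\Theta_{\hat\rho}$ that works for all states $\rho$ with $\|\rho-\hat\rho\|_1\le C\eta$. Let $v_1,\dots,v_n$ be an ordered eigenbasis of $\hat\rho$, and choose $i$ by (\ref{gap}). Put
\[
g=\lambda_1(\hat\rho)-\lambda_i(\hat\rho),\qquad h=v_1v_1^\dagger-v_iv_i^\dagger,\qquad k=\lceil m^{\beta/2}/g^2\rceil .
\]
Since $g\ge c_0m^{\beta-1/2}/n$, we have $\eta=o(g)$ and $k=o(m)$.

Let $\Omega$ be the channel that dephases in this basis and then exchanges $v_1$ and $v_i$ with probability $1/2$. Let $T$ be the spectral projection of $\sum_{x\le k}h^{(x)}$ for $[gk/2,\infty)$. Define
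\[
\Theta_{\hat\rho}(X)=\cP\big((\Omega^{\otimes k}\otimes\id)(TXT)\big).
\]
The matrix $(\Omega^{\otimes k}\otimes\id)(T)$ is diagonal. Each diagonal entry is the probability that a sum of at most $k$ independent signs reaches $gk/2$. Hoeffding's inequality gives $\|\Theta_{\hat\rho}(I)\|\le e^{-g^2k/8}$, which is negligible.

Since $\tr(\rho h)\ge3g/4$, the same inequality gives $\tr((I-T)\rho\om)\le e^{-g^2k/32}$. So $\Theta_{\hat\rho}(\rho\om)$ differs negligibly from $\cP(\Omega(\rho)^{\otimes k}\otimes\rho^{\otimes(m-k)})$. To compare the latter with $\rho\om$, let $\cP_\ell$ be the random permutation of $\ell$ factors, and put
\[
d_\ell(\rho)=\big\|\cP_\ell\big(\Omega(\rho)\otimes\rho^{\otimes(\ell-1)}\big)-\rho^{\otimes\ell}\big\|_1 .
\]
Changing one factor at a time shows that the distance in question is at most $k\,d_\ell(\rho)$, for any $\ell\le m-k$. If $\Omega(\rho)$ is supported on the range of $\rho$, then
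\begin{equation}\label{chi}
d_\ell(\rho)^2\le\ell^{-1}\tr\big((\Omega(\rho)-\rho)^2\rho^{-1}\big),
\end{equation}
with the inverse taken on that range. This follows by expanding the right side of $\|X\|_1^2\le\tr(X^2(\rho^{\otimes\ell})^{-1})$; the cross terms vanish because $\Omega(\rho)-\rho$ is traceless.

{\bf Case 1.} $\rho\ge I/(2n)$. Take $\ell=\lceil m/2\rceil$. As $\|\Omega(\rho)-\rho\|_2\le Cg$, we get $k\,d_\ell(\rho)\le Ckg/\sqrt m\le Cm^{-\beta/2}$.

{\bf Case 2.} $\rho\not\ge I/(2n)$. Then $g$ is bounded below by (\ref{gap}), so $k\le Cm^{\beta/2}$. Take $\ell=\lceil m^{1/4}\rceil$. Since $\Omega(\hat\rho)-\hat\rho=-gh/2$, (\ref{gap}) and (\ref{chi}) give $d_\ell(\hat\rho)\le C\ell^{-1/2}$. Also $d_\ell(\rho)\le d_\ell(\hat\rho)+C\ell\eta$. Thus
\[
k\,d_\ell(\rho)\le Cm^{\beta/2}\big(m^{-1/8}+m^{\beta/2-1/4}\big)\le Cm^{-\beta/2}.
\]

{\bf Step 2.} We select $\hat\rho$ by gentle tomography, in the spirit of \cite{BHL}. For $j\in\mathbf Z$, let $\phi_j(t)=\cos(\frac\pi2(t/\eta-j))$ if $|t/\eta-j|\le1$, and $\phi_j(t)=0$ otherwise. Then $\sum_j\phi_j^2=1$, and $t\mapsto(\phi_j(t))_j$ is $\pi/(2\eta)$-Lipschitz into $\ell^2$. Let $A_a=J(\xi_a)/\sqrt m$. For $\mathbf j\in\mathbf Z^q$, put
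\[
M_{\mathbf j}=\phi_{j_q}(A_q)\cdots\phi_{j_1}(A_1),\qquad s_{\mathbf j}(\rho)=\prod_a\phi_{j_a}(\tr\rho\xi_a).
\]
We have $\sum M_{\mathbf j}^\dagger M_{\mathbf j}=I$ and $\sum s_{\mathbf j}(\rho)^2=1$, and only polynomially many $M_{\mathbf j}$ are nonzero. In the state $\omega=\rho\om$, the observable $A_a$ has mean $\tr\rho\xi_a$ and variance at most $n/m$. Replacing the $q$ factors by scalars one at a time gives
\[
\Big(\sum_{\mathbf j}\|(M_{\mathbf j}-s_{\mathbf j}(\rho))\omega^{1/2}\|_2^2\Big)^{1/2}\le\frac C{\eta\sqrt m}=Cm^{-\beta/2}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{gentle}
\sum_{\mathbf j}\|M_{\mathbf j}\omega M_{\mathbf j}^\dagger-s_{\mathbf j}(\rho)^2\omega\|_1\le Cm^{-\beta/2}.
\end{equation}

For each $\mathbf j$, choose $\hat\rho\in\cT'$ with $s_{\mathbf j}(\hat\rho)\ne0$ and set $\Theta_{\mathbf j}=\Theta_{\hat\rho}$. If there is no such state, set $\Theta_{\mathbf j}=0$. Define $\Theta(X)=\sum_{\mathbf j}\Theta_{\mathbf j}(M_{\mathbf j}XM_{\mathbf j}^\dagger)$. This map is trace non-increasing, and $\Theta(I)$ is a sum of polynomially many negligible terms. If $\rho\in\cT'$ and $s_{\mathbf j}(\rho)\ne0$, then the chosen $\hat\rho$ is within $C\eta$ of $\rho$. Step 1 and (\ref{gentle}) finish the proof. \qed

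{\bf Proof of Theorem \ref{main}.} Define $Q$ and $\cE$ with $R=5\sqrt n\,m^\beta$. Extend $\cE$ to the channel $\cE^+(X)=\cE(X)+(I-Q)\cP(X)$.

\medskip\noindent
{\bf Assertion 1.} $\|\cE^+(\sigma\om)-\sigma\om\|_1\le Cm^{-\beta}$ for every $\sigma\in\cD_n$.

If $r(\sigma)>2R$, then $\tr(Q\sigma\om)$ is negligible by (\ref{sw}), and the assertion follows. Otherwise $\sigma$ is close to $I/n$, and $\sigma\om$ is a multiple of $e^{J(\chi)}$, where $\chi$ is the traceless part of $\sqrt m\log\sigma$. Here $\|\chi\|_\tau\le CR$.

Fix $\mu$ with $r(\mu)\le R$. On $V_\mu$, let $A=J(\chi)$ and $\omega=e^A/\tr e^A$. Lemma \ref{deph} and (\ref{schur}), applied to the operators $(\id-\cE_\mu)J(\xi_a)$, give $\|A-\cE_\mu A\|\le CR^2m^{-\gamma}$. For a dephasing $E$, the state $E\omega$ minimizes $S(\omega\|\cdot)$ among diagonal states, and $\tr e^{EA}\le\tr e^A$. Hence
\[
\tfrac12\|\omega-E\omega\|_1^2\le S(\omega\|E\omega)\le S\big(\omega\,\|\,e^{EA}/\tr e^{EA}\big)\le\tr\omega(A-EA).
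\]
Averaging over the dephasings in $\cE_\mu$ gives $\|\omega-\cE_\mu\omega\|_1\le CRm^{-\gamma/2}\le Cm^{-\beta}$. Now average over the blocks.

\medskip\noindent
{\bf Assertion 2.} If $r(\rho)\le3m^\beta$, then $\tr((I-Q)\Lambda'(\rho\om))$ is negligible for every unital channel $\Lambda'$.

Unital channels do not increase $\|\cdot\|_2$, and $\|\rho\om\|_2^2=n^{-m}(1+r(\rho)^2/m)^m$. By (\ref{sw}) for the state $I/n$, we have $\|I-Q\|_2^2\le n^mN^2e^{-R^2/(2n)}$. So the square of the trace is at most $N^2\exp((9-\frac{25}2)m^{2\beta})$.

\medskip
Let $w(t)$ equal $1$ for $t\le2m^\beta$ and $0$ for $t\ge3m^\beta$, and be affine in between. Apply Lemma \ref{real} with $w_\mu=w(r(\mu))$ and $\Lambda_1=\cP\Lambda\Theta\cP$. Its hypotheses hold with negligible $\delta$, because $\Lambda_1(\omega)\le\Lambda_1(I)\le\|\Theta(I)\|I$ for every state $\omega$. Let $Z=U|Z|$ be the resulting contraction, with $U$ unitary.

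Fix $\rho\in\cT$ and put $p=w(r(\rho))$. By (\ref{sw}), the blocks with $|r(\mu)-r(\rho)|>\log m$ have negligible weight in $\rho\om$. Thus
\[
\|\cW(\rho\om)-p\rho\om\|_1\le Cm^{-\beta}\log m .
\]
If $p<1$, then $\rho\in\cT'$, and Lemma \ref{dil} shows that $\Lambda_1(\rho\om)$ is within $Cm^{-\beta/2}$ of $\cP\Lambda(\rho\om)$. If $p>0$, then the two assertions, with $\Lambda'=\id$ and $\Lambda'=\Lambda$, show that $\cE\Lambda\cE(\rho\om)$ is within $Cm^{-\beta}$ of $\cE^+\Lambda(\rho\om)$. In terms of the channel $\Xi=p\,\cE^++(1-p)\cP$, we conclude that
\[
\|[Z](\rho\om)-\Xi\Lambda(\rho\om)\|_1\le Cm^{-\beta/2}.
\]
By (\ref{polar}) and Assertion 1,
\[
\|[U](\rho\om)-\Xi\Lambda(\rho\om)\|_1\le Cm^{-\beta/4},\qquad
\|\Xi(\sigma\om)-\sigma\om\|_1\le Cm^{-\beta}.
\]
The triangle inequality and the monotonicity of $D$ under $\Xi$ give the theorem, with $\kappa=\beta/8$. \qed

\section{Proof of Theorem \ref{birk}}

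We first show that $\Phi\om$ rarely increases a large value of $r(\mu)$.

\begin{lemma}\label{tail}
Suppose $c(\Phi)\le c<1$. There is $a=a(n,c)>0$ such that, for every $t>0$ and every state $\omega$ supported on the blocks with $r(\mu)\le t$,
\[
\sum_{r(\nu)\ge t}\tr\big(\Pi_\nu\Phi\om(\omega)\big)\le Ce^{-at^2}.
\]
The same holds for $\Phi^*$.
\end{lemma}

{\it Proof.} We may assume $t\le\sqrt{mn}$, since otherwise the sum is empty. Put $\theta=(1-c)/2$ and $s=\theta t/(2n)$. Let $\xi$ be traceless Hermitian with $\|\xi\|_\tau=s$. Then $h=\xi/\sqrt m$ has $\|h\|\le1$, so
\[
\Phi^*(e^h)\le I+\Phi^*(h)+\|h\|^2I\le e^{\|h\|^2}e^{\Phi^*(h)}.
\]
Taking tensor powers and using (\ref{wt}), we get $\tr(e^{J(\xi)}\Phi\om(\omega))\le e^{ns^2+cst}$.

Average over the sphere $\|\xi\|_\tau=s$. The mean of $e^{J(\xi)}$ lies in $\cA$ and commutes with $U(n)$, so it is a scalar on each block. Evaluate it at a highest weight vector and use Jensen's inequality. The scalar on block $\nu$ is then at least $b\,e^{(1-\theta)sr(\nu)}$, where $b>0$ is the measure of a spherical cap of angle $\arccos(1-\theta)$. The sum in the lemma is therefore at most
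\[
b^{-1}e^{ns^2+cst-(1-\theta)st}=b^{-1}e^{-\theta^2t^2/(4n)}.
\]
The last claim follows from $c(\Phi^*)=c(\Phi)$. \qed

Let $\Gamma=\cP\Phi\om=\Phi\om\cP$. For $1\le R\le\sqrt{\log m}$, put $\Gamma_0(X)=Q\Gamma(QXQ)Q$.

\begin{lemma}\label{center}
Suppose $c(\Phi)\le c<1$. There is $C_1=C_1(n,c)\ge1$ such that
\[
\|\cE\Gamma\cE-\Gamma_0\|_\diamond\le Cm^{-\gamma}e^{C_1R^2}.
\]
\end{lemma}

{\it Proof.} By the singular value decomposition, we may choose $\tau$-orthonormal bases $(\xi_a)$ and $(\xi'_a)$ of the traceless Hermitian matrices with $\Phi(\xi_a)=c_a\xi'_a$ and $0\le c_a\le c$.

Let $\alpha$ be a multi-index with $|\alpha|=k\le m$. There are $M_\alpha=m!/((m-k)!\,\alpha!)$ tensor products having $\alpha_a$ factors $\xi_a$ for each $a$, and $I$ in the other places. Let $H_\alpha$ be their sum divided by $M_\alpha^{1/2}$. Define $H'_\alpha$ in the same way from $(\xi'_a)$. Both families are $\tau$-orthonormal bases of $\cA$. With $c_\alpha=\prod c_a^{\alpha_a}\le c^k$,
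\begin{equation}\label{exp}
\Gamma_0(X)=\sum_\alpha c_\alpha\,\tau(QH_\alpha X)\,QH'_\alpha,\qquad
\cE\Gamma\cE(X)=\sum_\alpha c_\alpha\,\tau(\cE(H_\alpha)X)\,\cE(H'_\alpha).
\end{equation}
A map $X\mapsto\tau(AX)B$ has diamond norm at most $\|A\|\|B\|$, and $\|\cE(H_\alpha)\|\le\|QH_\alpha\|$. All estimates for $H_\alpha$ below hold equally for $H'_\alpha$.

From $\tau(H_\alpha^2)=1$ and (\ref{sw}), we get $\|QH_\alpha\|^2\le Ne^{R^2}\le Nm$. So the terms with $k>m^{1/4}$ contribute a negligible amount to (\ref{exp}).

Let $k\le m^{1/4}$. For $\zeta=\sum z_a\xi_a$,
\[
(I+\zeta/\sqrt m)\om=\sum_{\alpha'}z^{\alpha'}m^{-|\alpha'|/2}M_{\alpha'}^{1/2}H_{\alpha'}.
\]
Extract the coefficient of $z^\alpha$ by averaging over the torus $|z_a|^2=\alpha_a$, with the convention $0^0=1$. On this torus $\|\zeta\|_\tau^2=k$ and $\|\zeta\|/\sqrt m\le1/2$. The left side equals $b\,e^{J(\chi)}$, where $b$ is a scalar and $\chi$ is the traceless part of $\sqrt m\log(I+\zeta/\sqrt m)$. We have $\|\chi\|_\tau\le2\sqrt k$, and the arithmetic-geometric mean inequality gives
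\[
|b|=|\det(I+\zeta/\sqrt m)|^{m/n}\le(1+k/m)^{m/2}\le e^{k/2}.
\]
Also $m^k/M_\alpha\le2\,\alpha!$, and $\alpha!\,e^k/\alpha^\alpha\le C(k+1)^q$ by Stirling's formula. Hence $H_\alpha$ is an average of operators $b'e^{J(\chi)}$ with $|b'|\le C(k+1)^q$ and $\|\chi\|_\tau\le2\sqrt k$.

There are at most $(k+1)^q$ operators $H_\alpha$ of degree $k$, and $U(n)$ transforms them by real orthogonal matrices. With $L=2nR\sqrt k$, (\ref{wt}), Lemma \ref{deph} and (\ref{schur}) yield
\[
\|QH_\alpha\|\le C(k+1)^qe^{L},\qquad\|\cE(H_\alpha)-QH_\alpha\|\le Cm^{-\gamma}(k+1)^{2q}e^{2L}.
\]
So the remaining terms of the two sums in (\ref{exp}) differ by at most
\[
Cm^{-\gamma}\sum_{k\ge0}(k+1)^{4q}c^ke^{6nR\sqrt k}.
\]
The lemma follows, since $6nR\sqrt k\le\frac k2\log(1/c)+C_1R^2$ for a suitable $C_1$. \qed

{\bf Proof of Theorem \ref{birk}.} Take $R^2=\gamma\log m/(2C_1)$. The channel $\Gamma$ is the sum of the completely positive maps $X\mapsto\Pi_\nu\Gamma(\Pi_\mu X\Pi_\mu)\Pi_\nu$. Write $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$, collecting these maps as follows:
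\[
\Gamma_0:\ r(\mu),r(\nu)\le R;\qquad
\Gamma_1:\ r(\mu)>R,\ r(\nu)\le r(\mu);\qquad
\Gamma_2:\ r(\nu)>\max(R,r(\mu)).
\]
Put $\delta=Ce^{-aR^2}$, with the constants of Lemma \ref{tail}. That lemma, with $t=\max(R,r(\mu))$, gives $\|\Gamma_2\|_\diamond=\|\Gamma_2^*(I)\|\le\delta$. Applied to $\Phi^*$ with $t=\max(R,r(\nu))$, it gives $\Gamma_1(I)\le\delta I$.

Let $\Delta(X)=\tau(X)I$ on $\cM_n$. As operators on Hilbert--Schmidt space, $0\le\Phi^*\Phi\le c^2\id+(1-c^2)\Delta$. Take tensor powers and expand. Since every marginal of a state $\omega$ has Hilbert--Schmidt norm at most one,
\[
\|\Gamma_1(\omega)\|^2\le\|\Gamma(\omega)\|_2^2\le\big(c^2+(1-c^2)/n\big)^m .
\]
This is negligible. So Lemma \ref{real} applies with $\Lambda=\Gamma$, $\Lambda_1=\Gamma_1$, and $w_\mu=1$ for $r(\mu)\le R$. It gives a contraction $Z$ with $[Z]$ within $C\sqrt\delta+{}$negligible of $\cE\Gamma\cE+\Gamma_1$. By Lemma \ref{center},
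\[
\|[Z]-\Gamma\|_\diamond\le C\big(\sqrt\delta+m^{-\gamma/2}\big).
\]
As $\delta$ is a constant times a negative power of $m$, (\ref{polar}) completes the proof. \qed

\section{Concluding remarks and further research}

For fixed $n$, we have extended the equivalence of unital and mixed unitary channels from one state to many copies, up to an error that vanishes as $m\to\infty$, in two settings:
\begin{itemize}
\item[(a)] arbitrary unital channels on the copies, with tensor power targets and with tensor power inputs from a closed set containing no singular flat state;
\item[(b)] randomly permuted tensor powers of a channel with $c(\Phi)<1$, with arbitrary inputs.
\end{itemize}
In both, the only randomness used is a permutation of the copies.

Several questions remain. Example \ref{ex} needs a kernel of dimension at least three, and we have not determined what happens near flat states with a smaller nonzero kernel. It would also be useful to characterize the channels with $c(\Phi)=1$ that satisfy the conclusion of Theorem \ref{birk}. The exponents produced by our proofs are very small, and we do not know the true rates. In particular, one may ask whether $\cP\circ\Phi\om$ is exactly mixed unitary for large $m$ when $\Phi$ has full Kraus rank. Finally, Problem \ref{prob} can be posed for the relative entropy, where trace norm estimates of this size are not enough.

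\end{document}
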